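# A Short Proof of Model-Free Universal Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee [2026] showed that the model-free agent AIQI is strong asymptotically $\varepsilon$-optimal in general reinforcement learning, under a grain of truth condition. Their proof applies the Blackwell–Dubins theorem on augmented sample spaces and follows prediction errors along multi-step hypothetical trajectories. This paper gives an elementary proof that looks only one step ahead. We raise the excess optimality gap to a power so high that discounting outweighs the cost of exploration, and then sum over time. The same argument removes the buffer that the original theorem requires between the return horizon and the augmentation period. It also bounds the expected number of $\varepsilon$-suboptimal steps.

## 1 Introduction

General reinforcement learning [Lattimore, 2014] studies agents whose environment may depend arbitrarily on the past. Its best-known agent, AIXI [Hutter, 2005], plans in a Bayesian mixture of environments. Kim and Lee [2026] showed that near-optimal behavior in this setting needs no environment model. Their agent, Universal AI with Q-Induction (AIQI), predicts its own returns and acts greedily on the predictions, apart from a fixed rate of random exploration. Their main theorem says that its value is almost surely within $\varepsilon$ of optimal in the limit.

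The difficulty is that AIQI learns along the trajectory it follows, whereas its optimality gap depends on trajectories it might have followed. Kim and Lee, whose proof is the only one we know of, control these alternatives explicitly. They prove a merging theorem for trajectories with returns inserted into them, carry it through three estimates on trees of hypothetical futures, and unroll the Bellman equation over such a tree.

In this paper, we prove the theorem without any of these constructions. Passing from the agent's next action to an arbitrary action costs a fixed factor in a nonnegative expectation, while one step of discounting gains a factor $\gamma$. For $p$-th powers the cost is unchanged and the gain becomes $\gamma^p$. For large $p$, a single Bellman step is therefore a contraction under the agent's own distribution. The only outside results we need are the inequalities of Jensen and Pinsker.

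## 2 Background

### 2.1 General Reinforcement Learning

We follow the notation of Kim and Lee [2026]. At time $t\ge1$, the agent takes an action $a_t$ from a finite set $\mathcal A$. It then receives a percept $e_t$ from a finite set $\mathcal E$, and this percept includes a reward $r_t\in[0,1]$. The history is $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$. A policy $\pi(a\mid h_{<t})$ and an environment $\nu(e\mid h_{<t}a)$ together induce a distribution $\nu^\pi$ on infinite trajectories.

For a discount factor $\gamma\in(0,1)$, the return and the $H$-step return are
$$
R_t:=(1-\gamma)\sum_{k=0}^\infty\gamma^k r_{t+k},\qquad R_{t,H}:=(1-\gamma)\sum_{k=0}^{H-1}\gamma^k r_{t+k}.
$$
The $\eta$-effective horizon $H(\eta)$ is the least positive integer $H$ with $\gamma^H\le\eta$.

Let $V^\pi_\nu(h_{<t})$ and $Q^\pi_\nu(h_{<t},a)$ be the expectations of $R_t$ when $\pi$ is run from $h_{<t}$ and from $h_{<t}a$, respectively. Let $V^*_\nu:=\sup_\pi V^\pi_\nu$. All values lie in $[0,1]$. Writing $r$ for the reward in $e$, the Bellman equations read
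$$
\begin{aligned}
V^\pi_\nu(h_{<t})&=\sum_a\pi(a\mid h_{<t})\,Q^\pi_\nu(h_{<t},a),\\
Q^\pi_\nu(h_{<t},a)&=\sum_e\nu(e\mid h_{<t}a)\big[(1-\gamma)r+\gamma V^\pi_\nu(h_{<t}ae)\big].
\end{aligned}\tag{1}
$$

**Definition 2.1 (Strong asymptotic $\varepsilon$-optimality).** A policy $\pi$ is strong asymptotically $\varepsilon$-optimal in a class $\mathcal M$ if every $\nu\in\mathcal M$ satisfies
$$
\limsup_{t\to\infty}\big(V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})\big)\le\varepsilon,\qquad\nu^\pi\text{-a.s.}
$$

### 2.2 Universal AI with Q-Induction

The definitions in this subsection are due to Kim and Lee [2026, §3]. AIQI has a horizon $H$, a discretization level $M$, a period $N\ge H$, and an exploration rate $\tau\in(0,1]$. It predicts the discretized return $z_t:=\lfloor MR_{t,H}\rfloor/M$, which takes values in $\mathcal Z:=\{0,\frac1M,\dots,\frac{M-1}M\}$ and satisfies
$$
0\le R_t-z_t\le M^{-1}+\gamma^H.\tag{2}
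$$

Time is divided into $N$ phases, according to $n=t\bmod N$. A *return-predictor* $\phi$ of phase $n$ outputs a distribution on $\mathcal Z$ at each time $t\equiv n \pmod N$. Its input is $h_{<t}a$, augmented with the earlier returns $z_{t-N},z_{t-2N},\dots$ of that phase. Since $N\ge H$, these returns are determined by $h_{<t}$, so we write the output as $\phi(\cdot\mid h_{<t}a)$.

Each phase has a countable class $\mathcal P_n$ of return-predictors, with a positive prior $\omega_n$. The *unified predictor* $\psi$ uses the Bayesian mixture over $\mathcal P_n$ at the times of phase $n$. Thus, on every trajectory and for every $T$,
$$
\prod_{t\le T,\ t\equiv n}\psi(z_t\mid h_{<t}a_t)=\sum_{\phi\in\mathcal P_n}\omega_n(\phi)\prod_{t\le T,\ t\equiv n}\phi(z_t\mid h_{<t}a_t).\tag{3}
$$

**Definition 2.2 (AIQI).** Let $\hat Q(h_{<t},a):=\sum_{z\in\mathcal Z}z\,\psi(z\mid h_{<t}a)$. With probability $1-\tau$, the AIQI policy $\hat\pi=\hat\pi^{H,M,N,\tau}_\psi$ takes an action maximizing $\hat Q(h_{<t},\cdot)$, with ties broken by any rule, possibly a random one. Otherwise it takes a uniformly random action.

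**Definition 2.3 (Grain of truth).** Let $\phi^*(z\mid h_{<t}a):=\nu^{\hat\pi}(z_t=z\mid h_{<t}a)$ be the true conditional law of the return. We say that $\psi$ has a grain of truth for $\nu$ if each $\mathcal P_n$ contains a return-predictor $\phi^*_n$ that agrees with $\phi^*$ at the times of phase $n$.

## 3 Results

We prove, in order, that:

- AIQI makes finitely many large prediction errors in expectation. (Lemma 3.1)
- At all other times, changing one action gains little. (Lemma 3.2)
- Consequently, AIQI is strong asymptotically $\varepsilon$-optimal. (Theorem 3.4)

Throughout, $\pi$ is the AIQI policy and $\nu$ is an environment for which $\psi$ has a grain of truth. We take $\mathbb P$ and $\mathbb E$ under $\nu^\pi$, consider only histories of positive probability, and drop the subscript $\nu$. Given $\varepsilon>0$, put
$$
\beta:=\frac{\varepsilon(1-\gamma)}{10},\qquad\kappa:=\frac{\tau}{|\mathcal A|},\qquad w:=\prod_{n=0}^{N-1}\omega_n(\phi_n^*)>0.
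$$
Every action has probability at least $\kappa$. We may therefore condition on $h_{<t}a$ for any $a$, and every nonnegative function $f$ on $\mathcal A$ satisfies
$$
\kappa\max_a f(a)\le\sum_a\pi(a\mid h_{<t})f(a).\tag{4}
$$

### 3.1 Prediction Errors

Let $B_t$ be the event that the estimate is inaccurate for some action:
$$
B_t:=\Big\{\max_a\big|\hat Q(h_{<t},a)-\mathbb E[z_t\mid h_{<t}a]\big|>\beta\Big\}.
$$
We bound its probability with the log-loss argument of Solomonoff [1978]. Recall Pinsker's inequality [Cover and Thomas, 2006, Lemma 11.6.1]: distributions $\mu,\mu'$ on a finite set satisfy $\mathrm{KL}(\mu\|\mu')\ge\frac12\|\mu-\mu'\|_1^2$, with natural logarithms. If the set lies in $[0,1]$, the two means differ by at most $\frac12\|\mu-\mu'\|_1$. The divergence is then at least twice the squared difference of the means.

**Lemma 3.1 (Prediction errors are rare).** $\displaystyle\sum_{t=1}^\infty\mathbb P(B_t)\le\frac{\ln(1/w)}{2\kappa\beta^2}$.

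*Proof.* Keep only the term $\phi_n^*$ in (3), and multiply over the phases:
$$
\prod_{t\le T}\psi(z_t\mid h_{<t}a_t)\ge w\prod_{t\le T}\phi^*(z_t\mid h_{<t}a_t).
$$
Almost surely the right side is positive, so all factors on both sides are positive. Each factor takes finitely many values, so we may take logarithms and expectations term by term. With $K_t(a):=\mathrm{KL}\big(\phi^*(\cdot\mid h_{<t}a)\,\|\,\psi(\cdot\mid h_{<t}a)\big)\ge0$, this gives
$$
\sum_{t\le T}\mathbb E\,K_t(a_t)=\sum_{t\le T}\mathbb E\ln\frac{\phi^*(z_t\mid h_{<t}a_t)}{\psi(z_t\mid h_{<t}a_t)}\le\ln\frac1w.
$$
The equality holds because $\phi^*$ is the law of $z_t$ given $h_{<t}a_t$. On $B_t$, Pinsker's inequality gives $\max_aK_t(a)\ge2\beta^2$. Hence $\mathbb E\,K_t(a_t)\ge2\kappa\beta^2\,\mathbb P(B_t)$ by (4). Let $T\to\infty$. ∎

### 3.2 One-Step Optimality

The one-step gap measures what the agent could gain by changing only its next action:
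$$
\delta_1(h_{<t}):=\max_aQ^\pi(h_{<t},a)-V^\pi(h_{<t}).
$$

**Lemma 3.2 (Bound on the one-step gap).** Suppose $\tau$, $M^{-1}$ and $\gamma^H$ are each at most $\beta$. Then $\delta_1(h_{<t})\le5\beta$ outside $B_t$.

*Proof.* By (2), $0\le Q^\pi(h_{<t},a)-\mathbb E[z_t\mid h_{<t}a]\le2\beta$. So outside $B_t$, every action satisfies
$$
\hat Q(h_{<t},a)-\beta\le Q^\pi(h_{<t},a)\le\hat Q(h_{<t},a)+3\beta.
$$
Let $m:=\max_a\hat Q(h_{<t},a)\le 1$. The upper bound gives $\max_aQ^\pi(h_{<t},a)\le m+3\beta$. Since $\hat Q\ge0$ and AIQI is greedy with probability at least $1-\tau$, the lower bound gives $V^\pi(h_{<t})\ge(1-\tau)m-\beta\ge m-2\beta$. ∎

### 3.3 Asymptotic Optimality

The global gap is $\delta_\infty:=V^*-V^\pi\in[0,1]$. One Bellman step relates it to $\delta_1$.

**Lemma 3.3 (Bound on the global gap).**
$$
\delta_\infty(h_{<t})\le\delta_1(h_{<t})+\gamma\max_a\mathbb E\big[\delta_\infty(h_{<t+1})\mid h_{<t}a\big].
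$$

*Proof.* Any policy $\pi'$ has $V^{\pi'}\le V^\pi+\delta_\infty$. Hence, by (1),
$$
V^{\pi'}(h_{<t})\le\max_aQ^{\pi'}(h_{<t},a)\le\max_a\Big(Q^\pi(h_{<t},a)+\gamma\,\mathbb E\big[\delta_\infty(h_{<t+1})\mid h_{<t}a\big]\Big).
$$
Maximize the two summands separately, take the supremum over $\pi'$, and subtract $V^\pi(h_{<t})$. ∎

We can now prove the main theorem. Theorem 4.6 of Kim and Lee [2026] is the statement below, with the additional hypothesis $N\ge H+\log_\gamma(\varepsilon/5)$ and with $\varepsilon$ in place of $\varepsilon/2$.

**Theorem 3.4 (Strong asymptotic optimality of AIQI).** Let $\mathcal M$ be a class of environments, let $\varepsilon>0$, and suppose that
$$
\tau\le\frac{\varepsilon(1-\gamma)}{10},\qquad M\ge\frac{10}{\varepsilon(1-\gamma)},\qquad H=H(\eta)\ \text{ with }\ \eta\le\frac{\varepsilon(1-\gamma)}{10},\qquad N\ge H.
$$
If $\psi$ has a grain of truth for every $\nu\in\mathcal M$, then $\hat\pi^{H,M,N,\tau}_\psi$ is strong asymptotically $\varepsilon/2$-optimal, and hence $\varepsilon$-optimal, in $\mathcal M$.

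*Proof.* Fix $\nu\in\mathcal M$, and consider the excess gap
$$
u_t:=\max\big\{\delta_\infty(h_{<t})-\varepsilon/2,\ 0\big\}\in[0,1].
$$
Outside $B_t$, Lemma 3.2 gives $\delta_1(h_{<t})\le5\beta=(1-\gamma)\varepsilon/2$. Subtracting $\varepsilon/2$ from both sides of Lemma 3.3 then gives
$$
u_t\le\gamma\max_a\mathbb E[u_{t+1}\mid h_{<t}a].
$$
Choose an integer $p\ge1$ with $\gamma^p\le\kappa/2$. By Jensen's inequality and (4), outside $B_t$ we have
$$
u_t^p\le\gamma^p\max_a\mathbb E[u_{t+1}^p\mid h_{<t}a]\le\tfrac12\,\mathbb E[u_{t+1}^p\mid h_{<t}].
$$
On $B_t$ we have $u_t^p\le1$. Therefore
$$
\mathbb E\,u_t^p\le\mathbb P(B_t)+\tfrac12\,\mathbb E\,u_{t+1}^p.\tag{5}
$$
Let $S_T:=\sum_{t\le T}\mathbb E\,u_t^p$. Summing (5) gives $S_T\le\sum_{t\le T}\mathbb P(B_t)+\frac12(S_T+1)$. Rearranging and applying Lemma 3.1, we obtain
$$
\mathbb E\sum_{t=1}^\infty u_t^p\le1+\frac{\ln(1/w)}{\kappa\beta^2}<\infty.\tag{6}
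$$
Thus $u_t\to0$ almost surely, which means that $\limsup_t\delta_\infty(h_{<t})\le\varepsilon/2$ almost surely. ∎

The proof also counts the agent's mistakes.

**Corollary 3.5 (Expected number of suboptimal steps).** Under the hypotheses of Theorem 3.4, with $p=\lceil\log_\gamma(\kappa/2)\rceil$, every $\nu\in\mathcal M$ satisfies
$$
\mathbb E\,\#\{t:\delta_\infty(h_{<t})>\varepsilon\}\le\Big(\frac2\varepsilon\Big)^p\Big(1+\frac{\ln(1/w)}{\kappa\beta^2}\Big).
$$

*Proof.* Each such $t$ contributes at least $(\varepsilon/2)^p$ to the sum in (6). ∎

Appendix A extends the theorem to the other discount sequences treated by Kim and Lee.

## 4 Related Work

Kim and Lee [2026] is the closest work. The agent, the theorem, the division into one-step and global gaps, and the use of the exploration bound $\kappa$ are theirs. Lemma 3.2 is a pointwise counterpart of their Lemma 4.4, and Lemma 3.3 is essentially their Lemma 4.5. Their agent builds on Self-AIXI [Catt et al., 2023], which also acts greedily on predictions of its own value but keeps an environment model.

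Solomonoff [1978] bounded the total prediction error of a Bayesian mixture by the logarithm of the inverse prior weight of the truth; see also Hutter [2005]. Lemma 3.1 applies that argument to returns.

Munos [2003, 2007] analyzed approximate dynamic programming in weighted $L_p$ norms, paying for changes of distribution with concentrability coefficients. Here $1/\kappa$ serves as a one-step coefficient of that kind. Yang et al. [2026] show that the soft Bellman operator of an MDP contracts in a weighted $L_p$ norm for large $p$, by comparing that norm with the supremum norm. Our use of a large power is in the same spirit. Such a comparison is unavailable on the infinite tree of histories, where the probabilities tend to zero, and (4) takes its place.

Finally, Dann et al. [2022] bound the sample complexity of $\varepsilon$-greedy exploration in episodic MDPs. Their worst-case bounds are exponential in the horizon, as is Corollary 3.5.

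## 5 Discussion

### 5.1 Proof Technique

The original proof fixes a time $t$ and unrolls the Bellman inequality $L=N-H+1$ times. It then needs accurate predictions on $L$-step hypothetical continuations of $h_{<t}$. It obtains them from the merging theorem of Blackwell and Dubins [1962], applied to a pair of measures on each of $N$ augmented sample spaces. The buffer $N-H$ ensures that the relevant augmented histories are known at time $t$.

Two changes make all of this unnecessary. First, Lemma 3.1 takes the expected log-loss term by term, so it does not matter when a return is revealed. Second, the recursion (5) involves only the agent's own distribution. For $p=1$ its coefficient would be $\gamma/\kappa$, which typically exceeds one, and the power $p$ brings it down to $1/2$. No hypothetical trajectory, auxiliary measure, or martingale convergence theorem is needed.

### 5.2 The Augmentation Period

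Kim and Lee set $N=H$ in their experiments and regard the buffer as a device of the proof. Theorem 3.4 confirms this view: the hypothesis $N\ge H$ is used only to make the predictor well defined. Their results on Bayes-optimality and Nash equilibria rely only on the conclusion of the main theorem, so they too hold without the buffer.

## 6 Conclusion

We gave an elementary proof that AIQI is strong asymptotically $\varepsilon$-optimal, for every period at which the agent is defined. It consists of a log-loss bound, one Bellman step, and a summation. The resulting bound on the number of suboptimal steps is explicit but large. It would be interesting to know how far directed exploration can reduce it while keeping the agent model-free.

## A General Discount Sequences

Let $\gamma_k\ge0$ be a discount sequence with $\Gamma_t:=\sum_{k\ge t}\gamma_k\in(0,\infty)$ for all $t$. Let $R_t:=\Gamma_t^{-1}\sum_{k\ge t}\gamma_kr_k$, and let $R_{t,H}$ keep the first $H$ terms of this sum. Fix $\lambda\in(0,1)$ and put $\beta:=\varepsilon(1-\lambda)/10$. Suppose that $\tau\le\beta$, $M^{-1}\le\beta$, $N\ge H$, and
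$$
\Gamma_{t+1}\le\lambda\Gamma_t,\qquad\Gamma_{t+H}\le\beta\,\Gamma_t\qquad\text{for all }t\ge t_0.
$$
These conditions cover the setting of Kim and Lee [2026, Appendix E], where $\limsup_t\gamma_{t+1}/\gamma_t<\lambda$ and $H$ is eventually an $\eta$-effective horizon with $\eta\le\beta$.

Under a grain of truth, the conclusion of Theorem 3.4 still holds. Lemma 3.1 does not involve the discount. Inequality (2) holds with $\Gamma_{t+H}/\Gamma_t$ in place of $\gamma^H$, so Lemma 3.2 holds for $t\ge t_0$. The Bellman equation holds with $\Gamma_{t+1}/\Gamma_t$ in place of $\gamma$. Since $\delta_\infty\ge0$, Lemma 3.3 therefore holds for $t\ge t_0$ with $\lambda$ in place of $\gamma$. Choosing $p$ with $\lambda^p\le\kappa/2$ gives (5) for $t\ge t_0$, and summing from $t_0$ shows that $u_t\to0$ almost surely.
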